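# ON THE BEST EFFICIENCY OF THE TRANSFORMATION AND RE-TRANSFORMATION MEDIAN UNDER ADAPTIVE CHOICE OF THE CO-ORDINATE SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakraborty and Chaudhuri (1996) gave a lower bound for the asymptotic generalized variance of their affine equivariant median when the indices of the observations forming the co-ordinate system are fixed. For normal data it amounts to an efficiency of $2/\pi$. We determine how far this can be improved by choosing the indices from the data. For regular elliptically symmetric distributions in any fixed dimension $d\ge2$, every $n^{1/2}$-consistent estimate, efficient ones included, is asymptotically equivalent to such a median. We then require the choice to be affine invariant and asymptotically optimal by the criterion of Chakraborty and Chaudhuri. Under this requirement we obtain a sharp lower bound for the asymptotic variance, which lies strictly between the information bound and their bound. For normal data, the corresponding asymptotic efficiency is $1-\exp\{-\Theta(d^3)\}$ as $d$ grows.

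*Key words and phrases.* Adaptive selection, affine equivariance, Gaussian process on the sphere, generalized variance, information bound.

## 1. INTRODUCTION

The vector of co-ordinatewise medians depends on the axes in which it is computed. Chakraborty and Chaudhuri [2] made it affine equivariant by taking as axes the edges at one vertex of a simplex formed by $d+1$ observations. Under elliptic symmetry, and for a fixed set of indices, they showed that the conditional asymptotic generalized variance is proportional to a determinant $\det V\ge1$. Equality holds if the axes are orthogonal after standardization. They proposed to select the indices by minimizing an estimate of $\det V$, and left the analysis of adaptive selection for later work. Their rule is studied further in [3].

For normal data, $\det V=1$ corresponds to efficiency $2/\pi$ in every dimension. Later improvements changed the median itself. Chakraborty, Chaudhuri and Oja [4] and Hettmansperger and Randles [7] used the spatial median, whose normal efficiency falls short of one by a quantity of order $1/d$ (see Brown [1]). Grübel [5] averaged the co-ordinatewise median over all orthonormal bases. His study of the median as a process indexed by directions is the closest in method to ours.

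Here we keep the estimate of [2] unchanged and vary only the rule that selects the indices. The bound in [2] concerns fixed indices, and it turns out not to hold for selected ones. This remains so even if the selected system satisfies $\det V\to1$.

In Section 2, we show that an unrestricted rule can reproduce any $n^{1/2}$-consistent estimate. In Section 3, we find the best and the worst invariant rules with $\det V\to1$. The best one always improves on the bound of [2] and never reaches the information bound. Our main result gives matching upper and lower estimates, $\exp\{-\Theta(d^3)\}$, for its loss of efficiency at the normal distribution. All proofs are in the Appendix.

## 2. ADAPTIVE CHOICE OF THE CO-ORDINATE SYSTEM: UNRESTRICTED RULES

Let $d\ge2$, and let $X_1,\dots,X_n$ be i.i.d. with density $(\det\Sigma)^{-1/2}p\{\Sigma^{-1/2}(x-\theta)\}$, where $p$ is spherically symmetric. We assume throughout that the univariate marginal $g$ of $p$ is continuous and positive at zero, and put $c=\{2g(0)\}^{-2}$. Limits in $n$ are always taken with $d$ fixed.

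For a tuple $\alpha=(i_0,\dots,i_d)$ of distinct indices, let $\mathbf X(\alpha)$ have columns $X_{i_k}-X_{i_0}$, $1\le k\le d$. The estimate of [2] is
$$\hat\theta(\alpha)=\mathbf X(\alpha)\,\operatorname*{med}_{i\notin\alpha}\{\mathbf X(\alpha)^{-1}X_i\},$$
where the median is taken co-ordinatewise. Let $J(\alpha)$ be the matrix $\{\Sigma^{-1/2}\mathbf X(\alpha)\}^{-1}$ with its rows scaled to unit vectors $u_1^T,\dots,u_d^T$. Put
$$D_{kl}=(2/\pi)\sin^{-1}(u_k^Tu_l),\qquad V(\alpha)=J^{-1}D(J^T)^{-1}.$$
Theorems 3.1 and 3.2 of [2] state that, for fixed $\alpha$, the conditional limiting dispersion of $\sqrt n\{\hat\theta(\alpha)-\theta\}$ is $c\,\Sigma^{1/2}V(\alpha)\Sigma^{1/2}$, and that its determinant is at least $c^d\det\Sigma$.

A *rule* is a measurable choice $\alpha_n$ of $\alpha$ based on the data. It is *invariant* if it is unchanged by nonsingular affine transformations of the data. In that case $\hat\theta(\alpha_n)$ is affine equivariant. For our constructions we take, as in [2], a positive definite affine equivariant estimate $\hat\Sigma$ that is consistent for a positive multiple of $\Sigma$. Given an estimate $T_n$ of $\theta$, write
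$$M_n(\alpha)=\{\hat\theta(\alpha)-T_n\}^T\hat\Sigma^{-1}\{\hat\theta(\alpha)-T_n\}.$$
Ties between tuples are broken lexicographically.

**Theorem 2.1.** *For every $R<\infty$,*
$$\sup_{\|x\|\le R}\ \min_\alpha\big\|\sqrt n\{\hat\theta(\alpha)-\theta\}-x\big\|\to0\quad\text{in probability}.$$
*Hence, if $T_n$ is $n^{1/2}$-consistent and $\alpha_n$ minimizes $M_n$, then $\hat\theta(\alpha_n)=T_n+o_p(n^{-1/2})$. This rule is invariant if $T_n$ is affine equivariant.*

For normal data we may take $T_n$ to be the sample mean, and we obtain a fully efficient transformation and re-transformation median. The restriction $d\ge2$ is needed, since for $d=1$ all rules are asymptotically equivalent to the sample median.

## 3. ASYMPTOTICALLY ORTHOGONAL CO-ORDINATE SYSTEMS

The rule in Theorem 2.1 may select a nearly degenerate simplex. We now ask what is possible with systems that the criterion of [2] regards as optimal. Call a rule *asymptotically orthogonal* if $\det V(\alpha_n)\to1$ in probability.

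From now on assume also that $\sqrt p$ has a square integrable weak gradient. The location model is then differentiable in quadratic mean, with score $\ell=-\nabla p/p$ and information matrix $\sigma^{-2}I$, say. An estimate $T_n$ is *efficient* if
$$\sqrt n\,\Sigma^{-1/2}(T_n-\theta)=\sigma^2n^{-1/2}\sum_i\ell\{\Sigma^{-1/2}(X_i-\theta)\}+o_p(1).$$
Its limiting dispersion is then $\sigma^2\Sigma$. For normal data, $\sigma^2=1$ and $c=\pi/2$.

### 3.1. The best and the worst rules

Let $Z$ be the continuous centred Gaussian process on the unit sphere $\mathbb S$ of $\mathbb R^d$ with covariance
$$EZ(u)Z(u')=(2/\pi)\sin^{-1}(u^Tu')-(\sigma^2/c)\,u^Tu'. \tag{3.1}$$
It will appear as the limit of the scaled difference between the median in direction $u$ and an efficient estimate. Define
$$\Delta_-=\frac1d\,E\min\sum_{k=1}^dZ(u_k)^2,\qquad \Delta_+=\frac1d\,E\max\sum_{k=1}^dZ(u_k)^2,\qquad \tau_\pm^2=\sigma^2+c\Delta_\pm,$$
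where the extrema are over all orthonormal bases $u_1,\dots,u_d$.

**Theorem 3.1.** *(a) For any invariant asymptotically orthogonal rule, $\sqrt n\{\hat\theta(\alpha_n)-\theta\}$ is tight. Each of its subsequential limit laws has mean zero and dispersion $\tau^2\Sigma$ for some $\tau^2\in[\tau_-^2,\tau_+^2]$.*

*(b) Let $T_n$ be efficient and affine equivariant, and let $\hat V$ be $V$ computed with $\hat\Sigma$. There is a sequence $\epsilon_n\to0$ such that the rules minimizing and maximizing $M_n(\alpha)$ subject to $\det\hat V(\alpha)\le1+\epsilon_n$ are invariant and asymptotically orthogonal. (The constraint is dropped if no tuple meets it.) The two estimates have limit laws with dispersions $\tau_-^2\Sigma$ and $\tau_+^2\Sigma$ respectively.*

*(c) For every $d\ge2$, we have $\sigma^2<\tau_-^2<c<\tau_+^2$.*

Thus for these rules the bound $c^d\det\Sigma$ has to be replaced by the smaller bound $\tau_-^{2d}\det\Sigma$.

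### 3.2. Behavior in high dimensions

Let $\rho$ be a co-ordinate of a uniform random point of $\mathbb S$, and put
$$\delta=(2d/\pi)\,E(\rho\sin^{-1}\rho)-\sigma^2/c .$$
We will see that $\delta$ is the variance of the linear component of $Z$, so that $0\le\delta\le1$. We interpret $1/0$ as $\infty$.

**Theorem 3.2.** *There are absolute positive constants $a,A,d_0$ such that, for $d\ge d_0$,*
$$\exp(-Ad^2/\delta)\le\Delta_-\le\exp\{-ad^2\min(d,1/\delta)\},\qquad ad\le\Delta_+\le Ad .$$

The two bounds for $\log\Delta_-$ have the same order whenever $d\delta$ is bounded away from zero. For normal data, $\delta=(2d/\pi)E\{\rho(\sin^{-1}\rho-\rho)\}$. Since $\rho^4/6\le\rho(\sin^{-1}\rho-\rho)\le\rho^4$ and $E\rho^4=3/\{d(d+2)\}$, we get
$$\frac1{\pi(d+2)}\le\delta\le\frac2{d+2}. \tag{3.2}$$

**Corollary 3.3.** *There are absolute positive constants $a,A,d_0$ such that the following hold for normal data and $d\ge d_0$.*

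*(a) The best asymptotic efficiency $e_d=\tau_-^{-2}$ of an invariant asymptotically orthogonal rule satisfies*
$$\exp(-Ad^3)\le1-e_d\le\exp(-ad^3).$$

*(b) Let $\Sigma=I$, and let $\pi_n$ be the probability that there is no orthonormal basis in which the co-ordinatewise median of the $n$ observations is exactly the sample mean. Then*
$$\exp(-Ad^3)\le\liminf_n\pi_n\le\limsup_n\pi_n\le\exp(-ad^3).$$

The remaining loss cannot be removed by relaxing $\det V\to1$ to a fixed bound on $\det V$.

**Proposition 3.4.** *If $\delta>0$ and $\hat\theta(\alpha_n)$ is efficient, then $\liminf_n\Pr\{\det V(\alpha_n)>M\}>0$ for every $M<\infty$.*

The main task in proving Theorem 3.2 is to find an orthonormal basis on which $Z$ vanishes. By a theorem of Yamabe and Yujobô [13], every continuous function on $\mathbb S$ is constant on some orthonormal basis. However, a nonzero linear function shows that the constant cannot always be made zero. We instead locate, inside one polynomial component of the process, a pattern that forces a zero. The argument adapts the second moment method for spiked Gaussian tensors (Montanari, Reichman and Zeitouni [10]). It also uses Talagrand's idea of combining a second moment estimate with Gaussian concentration [11, Section 2.2].

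Our results show that $\det V\to1$ does not by itself determine the efficiency. We make no claim about the particular rule of [2], nor about robustness or the sample sizes needed to approach these limits.

## 4. APPENDIX: THE PROOFS

By equivariance, take $\theta=0$ and $\Sigma=I$. For a function $z$ on $\mathbb S$ and a nonsingular matrix $J$ with unit rows $u_k^T$, put
$$\Phi_J(z)=J^{-1}(z(u_1),\dots,z(u_d))^T .$$
Write $l_x(u)=x^Tu$. Then $\Phi_J(l_x)=x$, and $\|\Phi_J(z)\|^2=\sum_kz(u_k)^2$ if $J$ is orthogonal.

Let $\zeta_n(u)=n^{-1/2}\sum_i\operatorname{sign}(u^TX_i)$. Half-spaces form a Donsker class [12]. Hence $\zeta_n$ converges weakly, in the uniform norm, to a continuous centred Gaussian process $\zeta$ with covariance $(2/\pi)\sin^{-1}(u^Tu')$.

**Lemma 4.1.** *(a) Let $m(u)$ be the median of the $u^TX_i$ after at most $d+1$ observations have been removed. Then $\sqrt n\,m(u)=\sqrt c\,\zeta_n(u)+o_p(1)$, uniformly in $u$ and in the removed observations. Consequently,*
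$$\sqrt n\,\hat\theta(\alpha)=\sqrt c\,\Phi_{J(\alpha)}(\zeta_n)+o_p(1)$$
*uniformly over those $\alpha$ for which $J(\alpha)$ lies in a given compact set of nonsingular matrices.*

*(b) For each nonsingular $J$ with unit rows, $\min_\alpha\|J(\alpha)-J\|\to0$ in probability.*

*(c) Regard $\det V$ as a function of $J$. Each set $\{\det V\le M\}$ is a compact set of nonsingular matrices, and $\det V\to1$ if and only if $JJ^T\to I$.*

*Proof.* (a) Let $F_n(u,\cdot)$ be the empirical distribution function of the $u^TX_i$, and let $G$ be the distribution function of $g$. Almost surely no hyperplane contains more than $d$ observations, so $F_n(u,m(u))=1/2+O(1/n)$ uniformly. The uniform law of large numbers gives $m(u)\to0$ uniformly. Asymptotic equicontinuity then gives
$$\sqrt n\{G(m(u))-1/2\}=-\sqrt n\{F_n(u,0)-1/2\}+o_p(1)=\zeta_n(u)/2+o_p(1).$$
The first assertion follows from $G'(0)=g(0)$. The second follows from $u_k^T\hat\theta(\alpha)=\operatorname{med}_{i\notin\alpha}u_k^TX_i$.

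(b) Let $w_1,\dots,w_d$ be the columns of $J^{-1}$, and let $w_0=0$. Take a Lebesgue density point $x_0$ of $\{p>0\}$. For any $\epsilon>0$ and all small $t$, the balls with centres $x_0+tw_k$ and radius $t\epsilon$ have positive probability. Each of them therefore eventually contains an observation. The resulting $J(\alpha)$ is arbitrarily close to $J$ if $\epsilon$ is small.

(c) We quantify the induction in the proof of Theorem 3.2 of [2]. Let $(N_1,\dots,N_d)$ be centred normal with dispersion $JJ^T$. Let $t_k$ be the squared multiple correlation of $N_k$ with its predecessors, so that $\det(JJ^T)=\prod_k(1-t_k)$.

The matrix $D$ is the dispersion of the signs of the $N_k$. Two copies of $N_k$ that are conditionally independent given its predecessors have correlation $t_k$. Hence
$$E\operatorname{Var}(\operatorname{sign}N_k\mid N_1,\dots,N_{k-1})=1-(2/\pi)\sin^{-1}t_k .$$
The residual variance of the linear regression of $\operatorname{sign}N_k$ on the earlier signs is at least this large. Therefore
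$$\det V\ge\prod_k\frac{1-(2/\pi)\sin^{-1}t_k}{1-t_k}.$$
By strict convexity of $\sin^{-1}$ on $[0,1]$, each factor increases strictly from $1$ to $\infty$ as $t_k$ goes from $0$ to $1$. Since $\det V$ is continuous and equals one at orthogonal matrices, (c) follows. $\square$

*Proof of Theorem 2.1.* Fix $x$ and put $z=\sqrt c\,\zeta-l_x$. We first show that the zeros of $z$ span $\mathbb R^d$ almost surely.

On a fixed great circle, parametrized by angle, $\zeta$ has on $[0,\pi]$ the law of $\sqrt2\{B(t)-B(\pi)/2\}$, where $B$ is Brownian motion. This is seen by comparing covariances. Since $z$ is odd, it almost surely has a zero in $(0,\pi)$. Given $B(\pi)$, its law on any $[0,\pi-\epsilon]$ is equivalent to that of a scaled Brownian motion with the same starting point, and such a motion has no isolated zeros. So, almost surely, $z$ has infinitely many zeros on each great circle spanned by two co-ordinate vectors. Any hyperplane through the origin meets one of these circles in only two points. This proves the claim.

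It follows that almost surely $\sqrt c\,\Phi_J(\zeta)=x$ for some nonsingular $J$. Given $\epsilon>0$, continuity in $J$ and separability provide nonrandom $J_1,\dots,J_N$ with
$$\Pr\{\min_j\|\sqrt c\,\Phi_{J_j}(\zeta)-x\|<\epsilon\}>1-\epsilon .$$
By Lemma 4.1(b) there are tuples $\alpha_{nj}$ with $J(\alpha_{nj})\to J_j$ in probability. By Lemma 4.1(a), the vectors $\sqrt n\,\hat\theta(\alpha_{nj})$ converge jointly in law to the $\sqrt c\,\Phi_{J_j}(\zeta)$. Hence $\min_\alpha\|\sqrt n\,\hat\theta(\alpha)-x\|\to0$ in probability.

A finite net gives uniformity in $\|x\|\le R$. The assertions about $T_n$ follow from tightness of $\sqrt n\,T_n$ and from the consistency and equivariance of $\hat\Sigma$. $\square$

We next identify $Z$. Put $S_n=\sigma^2n^{-1/2}\sum_i\ell(X_i)$. Then $(S_n,\zeta_n)$ converges to a jointly Gaussian pair $(S,\zeta)$ with $S\sim N(0,\sigma^2I)$. Differentiating $E_\theta\operatorname{sign}(u^TX_1)$ at $\theta=0$ gives $E\{\zeta(u)S\}=\sigma^2c^{-1/2}u$. Thus
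$$Z=\zeta-c^{-1/2}l_S$$
is independent of $S$ and has covariance (3.1).

Let $H_j$ be the space of spherical harmonics of degree $j$. A continuous centred Gaussian process with covariance $k(u^Tu')$ has independent components in the $H_j$. Its component in $H_1$ is $l_v$, with $v\sim N(0,\,dE\{\rho k(\rho)\}I)$. Let $\zeta^\circ$ be $\zeta$ with its linear component removed. Then
$$Z=\zeta^\circ+l_v,\qquad v\sim N(0,\delta I)\ \text{ independent of }\zeta^\circ. \tag{4.1}$$

All odd Taylor coefficients of $\sin^{-1}$ are positive, so $\zeta^\circ$ has a nondegenerate component in each $H_j$ with $j\ge3$ odd. By polynomial approximation, the support of $Z$ in $C(\mathbb S)$ therefore contains every odd continuous function orthogonal to $H_1$.

*Proof of Theorem 3.1.* (a) Put $\xi_n=\sqrt n\,\hat\theta(\alpha_n)$. By Lemma 4.1, every subsequence has a further subsequence along which $(S_n,\zeta_n,J(\alpha_n),\xi_n)$ converges in law to some $(S,\zeta,J,\xi)$, where $J$ is orthogonal and
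$$\xi=\sqrt c\,\Phi_J(\zeta)=S+\sqrt c\,\Phi_J(Z).$$

The usual proof of Hájek's convolution theorem [6] shows that $\xi-S$ and $S$ are independent. Indeed, translation equivariance and Le Cam's third lemma give
$$Ee^{is^T(\xi+t)}=E\exp\{is^T\xi+t^TS/\sigma^2-t^Tt/(2\sigma^2)\}.$$
Both sides are entire in $t$. Substituting $t=i\sigma^2(r-s)$ yields
$$Ee^{is^T(\xi-S)+ir^TS}=\big(Ee^{is^T\xi}\big)\,e^{\sigma^2\|s\|^2/2}\,e^{-\sigma^2\|r\|^2/2},$$
which factorizes.

By orthogonal equivariance, $\xi-S$ is spherically symmetric. Its squared length is $c\sum_kZ(u_k)^2$, where the $u_k^T$ are the rows of $J$. This proves (a).

(b) Fix $\epsilon>0$. With probability tending to one, every orthogonal matrix is within $\epsilon$ of some $J(\alpha)$ with $\det\hat V(\alpha)\le1+\epsilon$. This follows from Lemma 4.1(b),(c), compactness of the orthogonal group and consistency of $\hat\Sigma$. By a diagonal argument, the statement remains true for some sequence $\epsilon_n\to0$.

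Conversely, Lemma 4.1(c) and consistency of $\hat\Sigma$ show that all admitted $J(\alpha)$ are within $o_p(1)$ of the orthogonal group. So the set of admitted matrices converges to that group in Hausdorff distance, in probability. Both rules are therefore asymptotically orthogonal, and they are clearly invariant.

Since $\sqrt n\,T_n=S_n+o_p(1)$, Lemma 4.1(a) shows that in each limit considered in (a), $\|\xi-S\|^2$ equals $c\min\sum_kZ(u_k)^2$ for the first rule and $c\max\sum_kZ(u_k)^2$ for the second. Together with spherical symmetry and independence from $S$, this determines the limit law and gives (b).

(c) Choose a positive even continuous function $w$ with $E\{\rho^2(\rho^2-2/3)w(\rho)\}=0$. This is possible because $\rho^2-2/3$ takes both signs. Define $z(u)=t(t^2-2/3)w(t)$, where $t$ is the first co-ordinate of $u$. Then $z$ is in the support of $Z$.

The squared first co-ordinates of an orthonormal basis add up to one, so they cannot all lie in $\{0,2/3\}$. By compactness, $\min\sum_kz(u_k)^2>0$, and the same holds in a neighbourhood of $z$. Hence $\Delta_->0$.

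For each fixed basis, $d^{-1}E\sum_kZ(u_k)^2=1-\sigma^2/c$. If $\Delta_-$ or $\Delta_+$ had this value, the sum would almost surely not depend on the basis. The same would then be true for every function in the support. But the support contains $\operatorname{Re}\{(t_1+it_2)^3-(t_1+it_2)^5\}$, where $t_1,t_2$ are the first two co-ordinates. This function vanishes on the standard basis without vanishing identically, which is a contradiction. $\square$

We will use three concentration inequalities. For (i) and (ii) see Ledoux [8], and for (iii) see Meckes [9, Theorem 5.17].

**Fact 4.2.** (i) Let $W$ be a continuous centred Gaussian process on $\mathbb S$. Let $\Psi$ be a continuous seminorm on $C(\mathbb S)$ that is at most $b$ on the unit ball of the Cameron–Martin space of $W$. Then $\Pr\{\Psi(W)>E\Psi(W)+t\}\le\exp\{-t^2/(2b^2)\}$.

(ii) For a standard normal vector $\Gamma$ and a Borel set $\mathcal G$,
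$$\Pr(\Gamma\in\mathcal G)\Pr\{\operatorname{dist}(\Gamma,\mathcal G)\ge t\}\le\exp(-t^2/4).$$

(iii) If $O$ is Haar distributed on $SO(m)$ and $F$ is $b$-Lipschitz in the Hilbert–Schmidt norm, then $\Pr\{F(O)>EF(O)+t\}\le\exp\{-(m-2)t^2/(24b^2)\}$.

Call an orthonormal basis on which $z$ vanishes a *zero basis* of $z$. Let $\mathcal Z$ be the interior in $C(\mathbb S)$ of the set of functions having a zero basis.

**Proposition 4.3.** *There are absolute constants $\epsilon,a>0$ such that, for all large $d$ and every $x\in\mathbb R^d$ with $\|x\|\le\epsilon d$,*
$$\Pr(\zeta^\circ+l_x\notin\mathcal Z)\le\exp(-ad^3).$$

*Proof.* Here and below, $C$ and $a$ denote positive absolute constants that may change from line to line, and $d$ is large.

Partition $\{1,\dots,d\}$ into blocks $B$ of size 3 or 4. Let $k^+$ and $k^-$ be the cyclic successor and predecessor of $k$ within its block. For an orthogonal matrix $U$ with columns $u_k$, let $\mathbb S_B(U)$ be the unit sphere in the span of $\{u_k:k\in B\}$. Define
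$$\|z\|_U=\max_B\sup_{\mathbb S_B(U)}|z|,\qquad q_U(u)=\sum_k(u_k^Tu)^6(u_{k^+}^Tu).$$

*Step 1: a pattern that forces a zero basis.* We show that there is an absolute constant $r>0$ such that, for continuous $z$,
$$\|z-q_U\|_U<r/2\quad\text{implies}\quad z\in\mathcal Z. \tag{4.2}$$

For $s\in\mathbb R^B$, define a skew-symmetric map on the span of the block by $\Lambda(s)u_k=s_ku_{k^+}-s_{k^-}u_{k^-}$. Put $u_k(s)=\exp\{\Lambda(s)\}u_k$. Since $k^+\ne k^-$, we have
$$q_U(u_k(s))=s_k+O(\|s\|^2).$$
Choose $r$ so small that the error is at most $r/2$ on $[-r,r]^B$. Then $s\mapsto(s_k-z(u_k(s)))_{k\in B}$ maps this cube into itself. At a Brouwer fixed point, $z(u_k(s))=0$ for all $k\in B$. Doing this in every block gives a zero basis. The hypothesis of (4.2) is an open condition, so $z\in\mathcal Z$.

*Step 2: a random basis.* By rotation invariance, assume that $x$ is a multiple of $\mathbf 1=(1,\dots,1)^T$. Let $\mu$ be Haar probability measure on the subgroup of $SO(d)$ that fixes $\mathbf 1$. For $U$ in this subgroup, $|u_k^Tx|=\|x\|/\sqrt d$, and so
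$$\|l_x\|_U\le2\epsilon\sqrt d. \tag{4.3}$$

Draw $U$ from $\mu$ and then $u$ uniformly from $\mathbb S_B(U)$. The law of $u$ is invariant under the subgroup. Also, $u^T\mathbf 1/\sqrt d$ has density at most $C\sqrt d$, supported in $[-2/\sqrt d,2/\sqrt d]$. On this interval the density of $\rho$ is at least $a\sqrt d$. Therefore
$$\text{the law of $u$ is at most $C$ times the uniform law on $\mathbb S$.} \tag{4.4}$$

In particular, $E|u^Tw|^m\le Cd^{-m/2}$ for unit vectors $w$ and $1\le m\le28$. Given $U$, the mean of $|u^Tw|^m$ is a constant times the $m$-th power of the length of the projection of $w$ on the span of the block. So we also have $E|u_k^Tw|^m\le Cd^{-m/2}$.

*Step 3: a second moment bound.* In $(\mathbb R^d)^{\otimes7}$ put $t_U=\sum_ku_k^{\otimes6}\otimes u_{k^+}$. Then $\|t_U\|^2=d$ and $\langle t_U,u^{\otimes7}\rangle=q_U(u)$.

If $U,U'$ are independent with law $\mu$, then $O=U^TU'$ has law $\mu$. By Hölder's inequality,
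$$\langle t_U,t_{U'}\rangle=\sum_{k,l}O_{kl}^6O_{k^+l^+}\le F(O):=\sum_{k,l}|O_{kl}|^7 .$$
Step 2 gives $EF\le Cd^{-3/2}$. On $[-1,1]^{d\times d}$ we have $\|\nabla F\|\le7\sqrt F$, so $\sqrt F$ is $7/2$-Lipschitz. By Fact 4.2(iii),
$$\Pr(\sqrt F>E\sqrt F+t)\le\exp(-adt^2).$$
Since $F\le2EF+2(\sqrt F-E\sqrt F)_+^2$, there is an absolute $\kappa>0$ with $E\exp(2\kappa^2dF)\le4$ for large $d$. Put $\lambda=\kappa\sqrt d$ and $K(U,U')=\exp(\lambda^2\langle t_U,t_{U'}\rangle)$. We have shown that
$$\iint K^2\,d\mu\,d\mu\le4. \tag{4.5}$$

*Step 4: splitting the process.* Let $\beta>0$ be such that $\beta^2$ is the coefficient of $t^7$ in $(2/\pi)\sin^{-1}t$. We may realize $\zeta$ as a sum $\zeta'+Y$ of independent rotation invariant Gaussian processes, where
$$Y(u)=\beta\langle\Gamma,u^{\otimes7}\rangle$$
and $\Gamma$ is a tensor with independent standard normal entries. Let $W$ be $\zeta'$ with its linear component removed, and let $l_y$ be the linear component of $Y$. Then
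$$\zeta^\circ=W+Y-l_y,$$
and $W$ is independent of $\Gamma$.

Fix $\eta=\beta\kappa r/12$ and $\epsilon=\eta/2$. The co-ordinates of $y$ are independent centred normal variables with variance $\beta^2dE\rho^8\le Cd^{-3}$. Hence
$$\Pr(\|y\|>\eta\sqrt d)\le\exp(-ad^4). \tag{4.6}$$

The law of $\zeta$ restricted to $\mathbb S_B(U)$ depends only on $|B|$. Summing over the blocks gives $E\|\zeta\|_U^4\le Cd$. Each of $W$ and $Y$ is a conditional expectation of $\zeta$, so Jensen's inequality gives, for every $U$,
$$E\|W\|_U^4\le Cd,\qquad E\|Y\|_U^4\le Cd. \tag{4.7}$$

*Step 5: $W$ is small for most bases.* Define the seminorm $\Psi(z)=(\int\|z\|_U^2\,d\mu)^{1/2}$. By (4.7), $E\Psi(W)\le Cd^{1/4}$.

The polynomials of degree at most $j$ on $\mathbb S_B(U)$ form a rotation invariant space of dimension at most $(j+1)^4$. The reproducing kernel of such a space equals its dimension on the diagonal. So every such polynomial $h$ satisfies
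$$\sup_{\mathbb S_B(U)}h^2\le(j+1)^4\operatorname*{ave}_{\mathbb S_B(U)}h^2. \tag{4.8}$$
By (4.4) and (4.8), $\Psi(h_j)\le C\sqrt d\,(j+1)^2\|h_j\|_2$ for $h_j\in H_j$. Here $\|\cdot\|_2$ refers to the uniform law on $\mathbb S$.

As $EW(u)^2\le1$, the covariance operator of $W$ has eigenvalue at most $1/\dim H_j$ on $H_j$, and eigenvalue zero if $j<3$. Thus any $h$ in its Cameron–Martin unit ball has the form $\sum_{j\ge3}h_j$ with $\sum_j(\dim H_j)\|h_j\|_2^2\le1$. For $d\ge8$ and $j\ge3$,
$$\dim H_j\ge\binom{d+j-2}{j}\ge\binom{d+1}3\prod_{i=4}^j\frac{i+6}i\ge ad^3j^6 .$$
The Cauchy–Schwarz inequality now gives
$$\Psi(h)\le C\sqrt d\,\Big\{\sum_{j\ge3}\frac{(j+1)^4}{\dim H_j}\Big\}^{1/2}\le\frac Cd .$$

By Fact 4.2(i), $\Psi(W)\le\eta\sqrt d/2$ except with probability $\exp(-ad^3)$. Condition from now on on such a $W$. By Markov's inequality, the set
$$\mathcal U=\{U:\|W\|_U\le\eta\sqrt d\}$$
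has $\mu(\mathcal U)\ge3/4$.

*Step 6: the pattern occurs with probability bounded away from zero.* Put $L_U=\exp(\lambda\langle\Gamma,t_U\rangle-\lambda^2d/2)$, so that $EL_UL_{U'}=K(U,U')$. Define
$$\mathcal U(\Gamma)=\{U\in\mathcal U:\|Y-\beta\lambda q_U\|_U\le\eta\sqrt d\},\qquad N=\int_{\mathcal U(\Gamma)}L_U\,d\mu .$$
Under the change of measure $L_U$, the tensor $\Gamma$ is shifted by $\lambda t_U$, and $Y$ is shifted by $\beta\lambda q_U$. Thus, by (4.7) and (4.5),
$$EN=\int_{\mathcal U}\Pr(\|Y\|_U\le\eta\sqrt d)\,d\mu\ge\tfrac12,\qquad EN^2\le2 .$$
The Paley–Zygmund inequality gives $\Pr(N\ge1/4)\ge1/32$.

Consider also the nonnegative operator on the tensor space
$$Q=\int L_U\sum_B\operatorname*{ave}_{u\in\mathbb S_B(U)}u^{\otimes7}(u^{\otimes7})^T\,d\mu .$$
By the Cauchy–Schwarz inequality, (4.5) and Step 2 with $m=28$,
$$E\operatorname{tr}Q^2=\sum_{B,B'}\iint K(U,U')\operatorname*{ave}_{u\in\mathbb S_B(U),\,u'\in\mathbb S_{B'}(U')}(u^Tu')^{14}\,d\mu\,d\mu\le Cd^2d^{-7}.$$
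Hence $\Pr(\|Q\|>d^{-9/4})\le Cd^{-1/2}$. So the set
$$\mathcal G=\{\Gamma:N\ge1/4,\ \|Q\|\le d^{-9/4}\}$$
has probability at least $1/64$.

*Step 7: amplification.* By Fact 4.2(ii), except with probability $64\exp(-d^3/4)$ we can write $\Gamma=\Gamma_0+\gamma$ with $\Gamma_0\in\mathcal G$ and $\|\gamma\|\le d^{3/2}$. Put $h(u)=\beta\langle\gamma,u^{\otimes7}\rangle$. With $L_U$, $Q$ and $N$ evaluated at $\Gamma_0$, (4.8) gives
$$\int_{\mathcal U(\Gamma_0)}\|h\|_U^2\,L_U\,d\mu\le8^4\beta^2\langle\gamma,Q\gamma\rangle\le Cd^{3/4}.$$
Since $N\ge1/4$, some $U\in\mathcal U(\Gamma_0)$ has $\|h\|_U\le Cd^{3/8}\le\eta\sqrt d$. For this $U$, the actual processes satisfy
$$\|W\|_U\le\eta\sqrt d,\qquad\|Y-\beta\lambda q_U\|_U\le2\eta\sqrt d .$$

Combine this with (4.3), (4.6) and the exceptional probability in Step 5. Except with probability $\exp(-ad^3)$, there is a $U$ with
$$\|\zeta^\circ+l_x-\beta\lambda q_U\|_U\le5\eta\sqrt d<\beta\lambda r/2 .$$
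Dividing by $\beta\lambda$ and applying (4.2) completes the proof. $\square$

*Proof of Theorem 3.2.* We begin with the upper bound for $\Delta_-$. Condition on $v$ in (4.1) and apply Proposition 4.3. The chi-square tail bound and $\delta\le1$ give, for large $d$,
$$\Pr(Z\notin\mathcal Z)\le\exp(-ad^3)+\Pr(\|v\|>\epsilon d)\le\exp(-ad^3)+\exp(-ad^2/\delta). \tag{4.9}$$
The minimum defining $\Delta_-$ vanishes on $\mathcal Z$. It is always at most its value at the standard basis, and $EZ(u)^4\le3$. Hence $\Delta_-\le\{3\Pr(Z\notin\mathcal Z)\}^{1/2}$, which gives the bound.

Next, $E\{\zeta(u)-\zeta(u')\}^2$ is $4/\pi$ times the angle between $u$ and $u'$. In the corresponding metric, $\mathbb S$ can be covered by $(C/t^2)^d$ balls of radius $t\le2$. Dudley's entropy bound [12] gives $E\sup\zeta^2\le Cd$. By Jensen's inequality the same bound holds for $Z$ and for $\zeta^\circ$. In particular, $\Delta_+\le Cd$.

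For the lower bound on $\Delta_-$, note that for every orthogonal $J$,
$$\|\Phi_J(Z)\|=\|v+\Phi_J(\zeta^\circ)\|\ge\|v\|-\sqrt d\,\sup|\zeta^\circ| .$$
With probability at least $1/2$, the last term is at most $Cd$. If $\delta>0$, independence and the normal tail of one co-ordinate of $v$ give
$$\Pr\Big\{\min\sum_kZ(u_k)^2>1\Big\}\ge\tfrac12\Pr(\|v\|>Cd+1)\ge\exp(-Cd^2/\delta). \tag{4.10}$$
Dividing by $d$ and enlarging the constant yields the lower bound. For $\delta=0$ there is nothing to prove.

Finally, fix $x$ with $\|x\|=\epsilon d$. By Proposition 4.3, with probability at least $1/2$ some orthogonal $J$ has $\Phi_J(\zeta^\circ)=-x$, and then $\Phi_J(Z)=v-x$. This event is independent of $v$. Hence
$$\Delta_+\ge E\|v-x\|^2/(2d)\ge\epsilon^2d/2 .\qquad\square$$

*Proof of Corollary 3.3.* The sample mean and the sample dispersion matrix can serve as $T_n$ and $\hat\Sigma$ in Theorem 3.1(b). So the best efficiency is $e_d=\{1+(\pi/2)\Delta_-\}^{-1}$, and (a) follows from Theorem 3.2 and (3.2).

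For (b), consider the continuous process
$$u\mapsto\sqrt{n/c}\,\{\operatorname{med}_iu^TX_i-u^T\bar X\}.$$
It converges weakly to $Z$ by Lemma 4.1(a), and $\pi_n$ is the probability that it has no zero basis. Both $\mathcal Z$ and $\{z:\min\sum_kz(u_k)^2>1\}$ are open. The assertion now follows from the portmanteau theorem, (3.2), (4.9) and (4.10). $\square$

*Proof of Proposition 3.4.* We may take $M\ge1$. By Lemma 4.1(c), the supremum of $\|\Phi_J(\zeta^\circ)\|$ over $\{\det V\le M\}$ is finite. Since $v$ is nondegenerate and independent of $\zeta^\circ$, the event
$$\min_{\det V\le M}\|\Phi_J(Z)\|>1$$
has probability $p_M>0$.

By Lemma 4.1(a), with probability at least $p_M-o(1)$ every $\alpha$ with $\det V(\alpha)\le M$ satisfies $\|\sqrt n\,\hat\theta(\alpha)-S_n\|>\sqrt c/2$. An efficient rule has $\sqrt n\,\hat\theta(\alpha_n)-S_n=o_p(1)$. So it must have $\det V(\alpha_n)>M$ with probability at least $p_M-o(1)$. $\square$
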